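\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Adv}{Adv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Half the Optimal Relaxation Parameter is the Threshold for\\
Sample-Efficient SOR Learning with Linear Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Successive over-relaxation (SOR) replaces the optimal Q-function by a relaxed function $Q_w^*$. Tabular theory recommends the largest admissible parameter, $w^*=1/(1-\gamma p)$, where $p$ bounds the self-loop probabilities from below. We determine for which $w$ a linear representation of $Q_w^*$ makes learning possible with polynomially many samples. The setting is discounted planning with a simulator and a fixed number of actions, with $Q_w^*$ exactly linear in $d$ features. For one player, which covers the best-response step of minimax Q-learning, there is a sharp threshold: for fixed $p$ and $w/w^*$, polynomially many samples suffice if and only if $w\le w^*/2$. Above the threshold, two actions already force $N^{\Omega(\log N)}$ samples, where $N$ is the smaller of the dimension and the effective horizon. In particular, an ordinary linear $Q^*$ is sufficient for every fixed $p>1/2$ and insufficient for every fixed $p<1/2$. For the full two-player problem no admissible parameter works: games with two actions per player need $e^{\Omega(N)}$ samples. Our upper bound concerns samples, not computation.
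\end{abstract}

\noindent\textbf{Keywords:} Reinforcement Learning $\cdot$ Successive Over-Relaxation $\cdot$ Linear Function Approximation $\cdot$ Zero-Sum Games

\section{Introduction}
A discounted Markov decision process (MDP) is solved once its optimal Q-function is known. The same is true of a two-player zero-sum Markov game \cite{shapley,littman}. When there are too many states for a table, one chooses features that can represent this function. The hope is that the number of samples then depends polynomially on the number of features, and not at all on the number of states.

Successive over-relaxation changes the function being learned. It keeps the optimal value $V^*$ and multiplies all advantages by a parameter $w$:
\[
Q_w^*=V^*+w(Q^*-V^*).
\]
Suppose that every action leaves the state unchanged with probability at least $p$. Then the associated Bellman operator contracts with factor $1-w(1-\gamma)$ for $0<w\le w^*=1/(1-\gamma p)$, so $w^*$ gives the best factor \cite{reetz,kamanchi,diddigi}. Gautam, Mandal and Bhatnagar \cite{gautam} carry the method over to zero-sum games with function approximation, and they seek a finite-time guarantee that is free of the size of the state space.

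We ask when such a guarantee can exist. We grant that the features represent $Q_w^*$ exactly, we give the learner a simulator, and we allow any algorithm. The answer depends on $w$, and the critical value is not $w^*$. Write $H=1/(1-\gamma)$ and $N=\min\{d,H/w^*\}$, where $d$ is the number of features. Our contributions are the following.
\begin{enumerate}
\item For one player, a fixed number of actions, fixed $p$ and $w\le w^*/2$, we give a planner with polynomial sample complexity. Apart from the self-loops, the transitions are arbitrary (Theorem~\ref{thm:upper}).
\item The constant $1/2$ is exact. For every fixed ratio $w/w^*>1/2$, MDPs with two actions require $N^{\Omega(\log N)}$ samples. For $w\ge w^*$ the same construction gives $\exp(N^{\Omega(1)})$ (Theorem~\ref{thm:lower}).
\item Taking $w=1$ gives a threshold for the standard linear $Q^*$ assumption. With a fixed number of actions, it is sufficient when $p>1/2$ and insufficient when $p<1/2$ (Corollary~\ref{cor}).
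\item The tractable range disappears when the opponent is not fixed. For every $0<w\le w^*$, games with two actions per player require $e^{\Omega(N)}$ samples (Theorem~\ref{thm:game}).
\end{enumerate}

\section{Related Works}
Our starting point is \cite{gautam}. Its algorithm alternates policy improvement with an inner loop that solves the relaxed Bellman equation of the opponent. Its $O(\epsilon^{-2})$ bound for linear features is conditional on a contraction in parameter space. The verification of that condition in its appendix uses $1-w$ where $|1-w|$ is needed, so it does not cover $w>1$. We make no contraction assumption. Our lower bounds show that representability alone cannot replace one in the two-player problem. The relaxed function and the value $w^*$ come from \cite{reetz,kamanchi,diddigi}, which treat tables. The same function is the target of Baird's advantage learning \cite{baird}.

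The closest results on sample complexity are due to Weisz and coauthors. A linear $Q^*$ can require exponentially many samples when there are exponentially many actions \cite{was}. If $V^*$ is linear and the number of actions is fixed, the TensorPlan algorithm needs only polynomially many \cite{tensorplan}. For fixed-horizon problems, \cite{wsg} proves a lower bound of $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$ with $\min\{d^{1/4},H^{1/2}\}$ actions. It also extends TensorPlan to a linear $Q^*$ with deterministic transitions, and asks what happens with stochastic transitions and a fixed number of actions. Corollary~\ref{cor} answers the discounted form of this question for every self-loop probability $p\ne1/2$. Other positive results assume an action gap \cite{dkwy}, or that $Q^*$ and $V^*$ are both linear \cite{bilinear}. Table~\ref{tab} in the Appendix gives a comparison.

Our planner is TensorPlan, run on state features that we synthesize by simulation. The synthesis is the new step, and we reprove the rest because these features can only be estimated. Our lower bounds follow \cite{was,wsg} in hiding a parameter that almost no query reveals. Their new ingredient is a way to cancel the nonlinear term $(1-w)V^*$ of the relaxed equation, which works for every ratio $w/w^*>1/2$. We keep the hard instances bounded by a steering argument in the spirit of Blackwell \cite{blackwell}. The two-player instance also uses unique-neighbour expansion \cite{sipser} and a Gaussian weighting familiar from lattices \cite{banaszczyk}.

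\section{Background}
A zero-sum Markov game has a countable state space $\mathcal S$, finite action sets $\mathcal A$ and $\mathcal O$ for the maximizer and the minimizer, a transition kernel $P$, and a discount factor $\gamma\in[1/2,1)$. Rewards lie in $[-1,1]$ and have mean $R(s,a,o)$. An MDP is the case $|\mathcal O|=1$; we then drop $o$ and write $A=|\mathcal A|$. We write $\val$ for the value of a matrix game and $|\cdot|$ for the Euclidean norm.

The optimal value $V^*$ is the unique bounded function whose advantage
\[
\Adv=R+\gamma PV^*-V^*
\]
satisfies $\val\Adv(s,\cdot,\cdot)=0$ at every state \cite{shapley}. For $w>0$, the relaxed Q-function is
\begin{equation}\label{eq:sor}
Q_w^*=V^*+w\Adv=w(R+\gamma PV^*)+(1-w)V^*,\qquad \val Q_w^*=V^*.
\end{equation}
We work under two assumptions.

\begin{assumption}\label{as:loop}
For a known $p\in[0,1)$, we have $P(s\mid s,a,o)\ge p$ for all $(s,a,o)$.
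\end{assumption}
\begin{assumption}\label{as:lin}
There are features $\psi(s,a,o)\in\mathbb R^d$ with $|\psi|\le1$, a known $Z\ge1$, and an unknown $\theta^*$ with $|\theta^*|\le Z$, such that $Q_w^*=\psi^\top\theta^*$. The parameter $w$ is known.
\end{assumption}

By Assumption~\ref{as:loop}, $P=pI+(1-p)\bar P$ for a kernel $\bar P$. We use the notation
\[
w^*=\frac1{1-\gamma p},\qquad \omega=\frac{w}{w^*},\qquad \kappa=\frac1\omega-1,\qquad
\bar\gamma=w^*\gamma(1-p),\qquad \bar H=\frac1{1-\bar\gamma}=\frac H{w^*}.
\]
Thus $N=\min\{d,\bar H\}$, and $w>w^*/2$ is equivalent to $|\kappa|<1$. For every bounded $V$,
\begin{equation}\label{eq:scale}
w^*(\gamma PV-V)=\bar\gamma\bar PV-V.
\end{equation}

We use the planning protocol of \cite{tensorplan,wsg}. A \emph{planner} is called at each state of a trajectory and may keep memory between calls. It queries a simulator, which returns a reward and a next state for a given $(s,a,o)$, and then chooses the maximizer's action. It is \emph{$\epsilon$-sound} for a class of instances if, on each of them, its expected discounted return from the initial state $s_0$ is at least $V^*(s_0)-\epsilon$ against every opponent. Its \emph{cost} is the largest number of queries in one call.

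Our planner needs queries and features only at states it has already met, and it must be able to recognize a self-loop. Our lower bounds hold even if $P$ and $\psi$ are given in full and any state may be queried.

\section{Proposed Algorithm}
This section and the next concern MDPs. By \eqref{eq:sor} and \eqref{eq:scale},
\begin{equation}\label{eq:split}
Q_w^*(s,a)-wR(s,a)=(1-\omega)V^*(s)+\omega\bar\gamma\,(\bar PV^*)(s,a).
\end{equation}
The usual way to recover $V^*$ from $Q_w^*$ is to maximize over actions, which is nonlinear. We instead fix one arbitrary action $a_0$ and read \eqref{eq:split} as a linear system for $V^*$. The system is diagonally dominant when
\begin{equation}\label{eq:margin}
\Gamma:=1-\omega(1+\bar\gamma)=1-w(1+\gamma-2\gamma p)>0.
\end{equation}
Assume \eqref{eq:margin} and put $\rho=\omega\bar\gamma/(1-\omega)$, so that $(1-\omega)(1-\rho)=\Gamma$. Let $(X_k)$ be the chain with kernel $\bar P(\cdot\mid\cdot,a_0)$ started at $s$, and let $e_0$ be the first basis vector of $\mathbb R^{d+1}$. Define
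\begin{align}
\Phi(s)&=\frac1{1-\omega}\sum_{k\ge0}(-\rho)^k\,\E\big(-wR(X_k,a_0),\ \psi(X_k,a_0)\big)\in\mathbb R^{d+1},\label{eq:phi}\\
D(s,a)&=R(s,a)e_0+\gamma(P\Phi)(s,a)-\Phi(s).\nonumber
\end{align}
With $\vartheta^*=(1,\theta^*)$, the Neumann series for \eqref{eq:split} gives
\begin{equation}\label{eq:linear}
V^*(s)=\ip{\Phi(s)}{\vartheta^*},\qquad \Adv(s,a)=\ip{D(s,a)}{\vartheta^*}.
\end{equation}
Since $w<w^*\le H$, we have $|\Phi|\le(1+H)/\Gamma$. Hence $\Phi(s)$, $D(s,a)$ and $\vartheta^*$ all have norm at most
\[
K=1+Z+2(1+H)/\Gamma.
\]
The vectors $\Phi$ and $D$ depend on the unknown model, but they can be estimated.

\begin{lemma}\label{lem:est}
Let $\zeta\in(0,1)$. With a number of queries polynomial in $K$, $1/(1-p)$ and $1/\zeta$, one can compute an estimate of $\Phi(s)$, or of $D(s,a)$, that has norm at most $K$ and has error at most $\zeta$ with probability at least $1-\zeta$.
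\end{lemma}

For a vector $\vartheta$, the rule $\pi_\vartheta$ acts as follows. At state $s$ it computes fresh estimates $\hat D(s,a)$ for all actions and plays an action minimizing $|\ip{\hat D(s,a)}\vartheta|$. We say that the rule \emph{fails} at $s$ if this minimum exceeds $\xi$. For a target accuracy $\epsilon\in(0,1]$, the parameters are
\begin{gather*}
\xi=\frac\epsilon{8H},\qquad \delta=\frac\epsilon{32HK^2},\qquad b=\Big(\frac\xi{K^2}\Big)^A,\qquad L=\Big\lceil H\ln\frac1\delta\Big\rceil,\\
n_1=\Big\lceil\Big(\frac{4(d+1)^A}b\Big)^2\Big\rceil,\qquad
n_2=\Big\lceil\frac1\delta\ln\frac{n_1}\delta\Big\rceil,\qquad
\zeta=\min\Big\{\frac b{\sqrt{2n_1}},\ \frac\delta{2ALn_1n_2}\Big\}.
\end{gather*}

\begin{algorithm}[H]
\caption{TensorPlan on synthesized state features}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\Theta\leftarrow\{(1,\theta):|\theta|\le Z\}$ and compute $\hat\Phi(s_0)$.
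\FOR{at most $n_1$ rounds, while $\Theta\neq\emptyset$}
\STATE Choose $\vartheta\in\Theta$ maximizing $\ip{\hat\Phi(s_0)}\vartheta$.
\STATE Simulate $n_2$ independent rollouts of $\pi_\vartheta$ of length $L$ from $s_0$.
\IF{the rule fails at some visited state $s$}
\STATE For one such failure, set $\Theta\leftarrow\{\vartheta'\in\Theta:\ |\prod_a\ip{\hat D(s,a)}{\vartheta'}|\le\zeta K^{2A}\}$.
\ELSE
\STATE Commit: leave the loop, and use $\pi_\vartheta$ in this call and all later calls.
\ENDIF
\ENDFOR
\STATE If no rule was committed to, act arbitrarily.
\end{algorithmic}
\end{algorithm}

\section{Finite-Time Analysis}
We now bound the cost of Algorithm~\ref{alg}. All lemmas are proved in the Appendix.

\begin{theorem}\label{thm:upper}
Consider MDPs with $A$ actions that satisfy Assumptions~\ref{as:loop} and~\ref{as:lin}, and suppose that $\Gamma>0$. For $\epsilon\in(0,1]$, Algorithm~\ref{alg} is $\epsilon$-sound, and its cost is at most
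\[
\Big(\frac{2dHZ}{(1-p)\,\Gamma\,\epsilon}\Big)^{CA}
\]
for an absolute constant $C$. If $w\le w^*/2$, then $\Gamma\ge1/(2H)$.
\end{theorem}

\begin{proof}
If $\omega\le1/2$, then $\Gamma\ge(1-\bar\gamma)/2\ge1/(2H)$. The cost bound follows from Lemma~\ref{lem:est} and the choice of parameters. It remains to prove soundness.

At most $2ALn_1n_2$ estimates are computed before the algorithm commits. With probability at least $1-\delta$, all of them have error at most $\zeta$. On this event $\vartheta^*$ is never removed from $\Theta$. Indeed, by \eqref{eq:linear}, the factor of an optimal action in the product has size at most $\zeta K$, and each other factor has size at most $K^2$.

Suppose that round $k$ uses $\vartheta_k$ and records a failure at $s$. Put
\[
t_k=K^{-A}\bigotimes_a\hat D(s,a),\qquad y_k=K^{-A}\vartheta_k^{\otimes A}.
\]
These vectors lie in the unit ball of $\mathbb R^{(d+1)^A}$, and
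\begin{equation}\label{eq:tri}
|\ip{t_k}{y_k}|>b,\qquad |\ip{t_i}{y_k}|\le\zeta\quad\text{for } i<k.
\end{equation}

\begin{lemma}\label{lem:rounds}
No sequence of $n_1$ pairs in this unit ball satisfies \eqref{eq:tri}.
\end{lemma}

So the algorithm commits on this event. A rule whose rollout fails with probability more than $\delta$ passes the test with probability at most $e^{-n_2\delta}\le\delta/n_1$. Hence, with probability at least $1-2\delta$, the algorithm commits to a vector $\vartheta$ whose rollout fails with probability at most $\delta$ and which, by optimism, satisfies
\[
\ip{\Phi(s_0)}\vartheta\ge V^*(s_0)-2\zeta K.
\]
Fix such a $\vartheta$. Its first coordinate is $1$, so telescoping gives
\[
\E\sum_t\gamma^tR(s_t,a_t)=\ip{\Phi(s_0)}\vartheta+\E\sum_t\gamma^t\ip{D(s_t,a_t)}\vartheta.
\]
Each inner product in the last sum has size at most $K^2$. With probability at least $1-2\delta$, the first $L$ steps contain no failure and no inaccurate estimate, and their inner products then have size at most $\xi+\zeta K$. Also $\gamma^L\le\delta$. When the planning phase goes wrong, the loss is at most $2H$. The expected loss is therefore at most
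\[
2\zeta K+H(\xi+\zeta K)+3HK^2\delta+4H\delta\le H\xi+10HK^2\delta<\epsilon.\qedhere
\]
\end{proof}

\begin{remark}
The inner loop of \cite{gautam} fixes the maximizer's policy $\pi$ and iterates an operator $T_w^\pi$. Suppose that the fixed point of this operator is linear in $\psi$. Its average over $a\sim\pi(\cdot\mid s)$ is the relaxed Q-function of the minimizer's MDP, and is linear in the averaged features. After a change of sign, Theorem~\ref{thm:upper} gives an $\epsilon$-best response to $\pi$, with $A=|\mathcal O|$.
\end{remark}

\section{Hard Environments}
In place of experiments, we construct environments on which every algorithm is slow. We first choose a kernel $\bar P$, and bounded functions $Q_x$ indexed by a hidden random variable $x$. We then put $V_x=\val Q_x$ and \emph{define} the deterministic reward
\begin{equation}\label{eq:reward}
R_x=(1+\kappa)Q_x-\kappa V_x-\bar\gamma\bar PV_x.
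\end{equation}

\begin{lemma}\label{lem:hide}
The game with kernel $pI+(1-p)\bar P$ and reward $R_x$ has
\[
Q_w^*=w^*Q_x,\qquad \Adv=(1+\kappa)(Q_x-V_x).
\]
Suppose that the features do not depend on $x$, and that:
\begin{itemize}
\item[(i)] for a fixed function $R_0$, every $(s,a,o)$ satisfies $\Pr_x[R_x(s,a,o)\ne R_0(s,a,o)]\le\delta_0$;
\item[(ii)] at $s_0$ the minimizer's action has no effect, and each action of the maximizer has advantage at most $-10$ with probability at least $0.3$.
\end{itemize}
Then every planner that is $1$-sound for these games has cost more than $1/(10\delta_0)$.
\end{lemma}

\subsection{One player above the threshold}

\begin{theorem}\label{thm:lower}
Let $\Delta\in(0,1]$. Suppose that $|w^*/w-1|\le1-\Delta$ and that $N$ is larger than a constant depending only on $\Delta$. There is a family of finite MDPs with two actions and deterministic rewards, satisfying Assumptions~\ref{as:loop} and~\ref{as:lin} with $Z=H$, on which every $1$-sound planner has cost at least
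\[
\exp\Big(\frac{c\,(\ln N)^2}{\ln(4/\Delta)}\Big),
\]
where $c>0$ is absolute. If moreover $w\ge w^*$, the cost is at least $\exp(N^{1/19})$.
\end{theorem}

To keep the reward \eqref{eq:reward} independent of $x$, the successors of a state must reproduce $-\kappa$ times the nonlinear part of its value. Transition probabilities are nonnegative, so we need nonlinear functions whose negatives are positive mixtures of functions of the same kind, up to linear terms. Conjunctions have this property. After a geometric rescaling, the mixture has total weight arbitrarily close to $1$. It can therefore be realized by transitions whenever $\kappa<1$.

\begin{proof}
\textbf{Parameters.} Let $q$ be the largest even integer with $q^{19}\le N$. We may assume $q\ge500/\Delta$. Set
\[
n=q^8,\qquad\tau=q^{-3},\qquad\eta=q^{-15},\qquad
(\beta,j)=\begin{cases}\big(\Delta/2,\ \lfloor\ln q/\ln(4/\Delta)\rfloor\big)&\text{if }\kappa>0,\\ (1,\ q)&\text{if }\kappa\le0.\end{cases}
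\]
In both cases $1\le j\le j\beta^{-j}\le q$.

\medskip\noindent\textbf{The function space.} Let $x$ be uniform on $\{1,\dots,q\}^n$. In this proof $\E$ denotes expectation over $x$. Define
\[
e_{ib}=\mathbf 1\{x_i=b\},\qquad z=n^{-1/2}(e_{ib}-1/q)_{i,b}\in\mathbb R^{nq},\qquad
\phi=\big(z,\ (n^{-1/2}e_{ib}\,z)_{i,b}\big).
\]
Then $|z|\le1$ and $|\phi|\le\sqrt2$, and $\phi$ has $d_0=q^9+q^{18}$ coordinates. For a unit vector $v$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Pr[\,|\ip vz|>\tau\,]\le2e^{-n\tau^2/2}=2e^{-q^2/2}\le q^{-j}.
\end{equation}
Let $\mathcal U$ be the space of functions of $x$ of the form $g=\text{const}+\ip c\phi$. Let $c_g$ be the shortest coefficient vector of $g$, and put $\|g\|=|c_g|$. This is a Euclidean norm on the subspace $\mathcal U_0$ of mean-zero functions. We have $|g-\E g|\le3\|g\|$ pointwise. Also $\|e_{ib}\|\le q^4$, and $\|e_{ib}\ip vz\|\le q^4$ for unit $v$.

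Fix a finite set $\mathcal N$ of unit vectors of $\mathcal U_0$ whose convex hull contains the ball of radius $\bar\gamma$. Each $F\in\mathcal N$ will be a state, whose value is $F(x)$ for most $x$.

\medskip\noindent\textbf{Two kinds of states.} Fix $F\in\mathcal N$ and let $\lambda(g)=\ip{c_F}{c_g}$. The vector $c_F$ is orthogonal to the coefficient vectors of constant functions, so $\lambda(g)$ may be computed from any coefficient vector of $g$. In particular $\lambda(\phi)=c_F$, where $\lambda$ acts coordinatewise. Put
\[
m=\lambda(z),\qquad M_{ib}=\lambda(e_{ib}z),\qquad u_i=\max_b|\lambda(e_{ib})|.
\]
Then
\begin{equation}\label{eq:frame}
|m|^2+\frac1n\sum_{i,b}|M_{ib}|^2=1,\qquad\sum_bM_{ib}=m,\qquad\frac1n\sum_iu_i^2\le1.
\end{equation}
Call $(i,b)$ \emph{heavy} if $|M_{ib}|\ge\tau(1+u_i)$. The two actions are $a\in\{0,1\}$.

\smallskip\noindent\emph{Case I: some index $i$ has two heavy symbols $b_0\ne b_1$.} Put $v_a=M_{ib_a}/|M_{ib_a}|$ and
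\[
g_a=e_{ib_a}(\tau+\ip{v_a}z),\qquad Q_x(F,a)=F-\eta g_a.
\]
Then $\lambda(g_a)\ge|M_{ib_a}|-\tau u_i\ge\tau$ and $\|g_a\|\le2q^4$. Call $x$ \emph{typical for $F$} if $|\ip{v_a}z|\le\tau$ for both actions. For typical $x$, both $g_a$ are nonnegative and at least one is zero, so $V_x(F)=F$.

\smallskip\noindent\emph{Case II: every index has at most one heavy symbol.} Put $Q_x(F,a)=F$ for both actions. For each $i$, choose $f_i$ so that no $b\ne f_i$ is heavy. Then
\[
\sum_{b\ne f_i}|M_{ib}|\le q\tau(1+u_i),\qquad\text{and so}\qquad\sum_b|M_{ib}|\le|m|+2q\tau(1+u_i).
\]
By \eqref{eq:frame} and Minkowski's inequality, $1\le2|m|+4q\tau$. Hence the function $y=\ip{m/|m|}z$ satisfies $\lambda(y)=|m|\ge1/3$.

At most $n/4$ indices have $u_i>2$. Choose distinct indices $i_1,\dots,i_j$ among the others, and put
\[
E_l=\mathbf 1\{x_{i_l}=f_{i_l}\},\qquad G_l=(1-E_l)(\tau+y),\qquad 1\le l\le j.
\]
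For a string $\sigma\in\{0,1\}^k$ with $0\le k<j$, let $W_\sigma\in\mathcal U$ be the number of $t\le k$ with $E_t\ne\sigma_t$. For every $l$ and $\sigma$ we add an \emph{auxiliary state} $(F,l,\sigma)$, with
\[
h_{l,\sigma}=q\beta^k(G_l-2\tau W_\sigma),\qquad Q_x\big((F,l,\sigma),a\big)=(1-\eta/6)F+\eta\,a\,h_{l,\sigma}.
\]
Its value is $(1-\eta/6)F+\eta h_{l,\sigma}^+$, where $h^+=\max\{h,0\}$. From $|\lambda(E_l)|\le2$ and $|\lambda((1-E_l)y)|\le3q\tau$, together with the norm bounds above, we get
\begin{equation}\label{eq:small}
|\lambda(G_l)|\le4q\tau,\qquad|\lambda(h_{l,\sigma})|\le8q^2\tau,\qquad\|G_l\|\le2q^4,\qquad\|h_{l,\sigma}\|\le3q^5.
\end{equation}

Call $x$ \emph{typical for $F$} if $|y|\le\tau$ and some $E_l$ is zero. For typical $x$ we have $0\le G_l\le2\tau$, and so
\[
h^+_{l,\sigma}=q\beta^kG_l\,\mathbf 1\{W_\sigma=0\}.
\]
Let $1^k$ be the all-ones string, and let $\sigma^t=(\sigma_1,\dots,\sigma_{t-1},1-\sigma_t)$. Typical $x$ satisfy
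\begin{align}
\sum_{l=1}^j\frac{\beta^{1-l}}{2q}\,h^+_{l,1^{l-1}}&=\frac{\tau+y}2,\label{eq:enter}\\
h^+_{l,\sigma}+\sum_{t=1}^k\beta^{k-t}h^+_{l,\sigma^t}&=q\beta^kG_l.\label{eq:negate}
\end{align}
In \eqref{eq:enter}, only the first $l$ with $E_l=0$ contributes. For \eqref{eq:negate}, note that $(E_1,\dots,E_k)$ either equals $\sigma$ or first differs from it at exactly one position $t$.

In both cases, by \eqref{eq:hoeff}, $x$ is atypical for $F$ with probability at most $2q^{-j}$.

\medskip\noindent\textbf{Transitions.} We specify the \emph{weights} $\bar\gamma\bar P$, which must sum to $\bar\gamma$ for each state and action. The table assigns weights to auxiliary states. We write $r$ for their total. The table also defines a function $J\in\mathcal U$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
State, with action $a$ & Weights on auxiliary states & $J$\\
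\midrule
$F$, Case I & none & $-(1+\kappa)g_a$\\
$F$, Case II & $\beta^{1-l}/(2q)$ on $(F,l,1^{l-1})$, $l\le j$ & $\frac r6F-\frac12(\tau+y)$\\
$(F,l,\sigma)$, $\kappa>0$ & $\kappa\beta^{k-t}$ on $(F,l,\sigma^t)$, $t\le k$ & $-\frac{1-r}6F+(1+\kappa)ah_{l,\sigma}-\kappa q\beta^kG_l$\\
$(F,l,\sigma)$, $\kappa\le0$ & $-\kappa$ on $(F,l,\sigma)$ & $-\frac{1-r}6F+(1+\kappa)ah_{l,\sigma}$\\
\bottomrule
\end{tabular}
\end{center}
In every row $r\le1-\Delta/2$. In the second row this holds because $j\beta^{-j}\le q$, and in the fourth because $|\kappa|\le1-\Delta$. The third row is where the threshold enters:
\[
r\le\frac\kappa{1-\beta}\le\frac{1-\Delta}{1-\Delta/2}\le1-\frac\Delta2.
\]
For $x$ typical for $F$, substituting \eqref{eq:enter} and \eqref{eq:negate} gives, in every row,
\begin{equation}\label{eq:rest}
(1+\kappa)Q_x(s,a)-\kappa V_x(s)-\sum_{s'\text{ auxiliary}}\bar\gamma\bar P(s'\mid s,a)V_x(s')=(1-r)F+\eta J=:g.
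\end{equation}
We claim that the remaining weight $\bar\gamma-r$ can reproduce $g$ up to a constant.

In the first row $\lambda(J)\le-\Delta\tau$. In the second, $r\le1/2$ gives $\lambda(J)\le\frac1{12}-\frac16$. In the last two, \eqref{eq:small} gives $\lambda(J)\le-\Delta/12+20/q\le-\Delta/24$. So in all rows $\lambda(J)\le-3q^{-4}$, and also $\|J\|\le9q^5$. Expanding $\|g\|^2$ and using $2(1-r)\ge\Delta\ge500/q$, we obtain
\[
\|g\|\le1-r+\eta\lambda(J)+\frac{\eta^2\|J\|^2}{2(1-r)}\le1-r-2q^{-19}\le1-r-\frac2{\bar H}\le\bar\gamma(\bar\gamma-r).
\]
By Carath\'eodory's theorem, $(g-\E g)/(\bar\gamma-r)$ is a convex combination of at most $d_0+1$ elements of $\mathcal N$. We distribute the remaining weight over these states in the corresponding proportions.

If $x$ is typical for $F$ and for these successors, then \eqref{eq:reward} and \eqref{eq:rest} give $R_x(s,a)=\E g$, which does not depend on $x$. The exceptional probability is at most
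\[
2(d_0+2)q^{-j}\le4q^{18-j}=:\delta_0.
\]

\medskip\noindent\textbf{The initial state.} Let $\chi=(-1)^{x_1}$, and put $Q_x(s_0,a)=q^{-8}(\kappa/2+a\chi)$. Then $V_x(s_0)=q^{-8}(\kappa+1+\chi)/2$, and
\[
(1+\kappa)Q_x(s_0,a)-\kappa V_x(s_0)=q^{-8}\big((1+\kappa)a-\kappa/2\big)\chi.
\]
This function has mean zero. Since $\|\chi\|\le q^{4.5}$, its norm is at most $\bar\gamma^2$. We reproduce it as above, putting the whole weight $\bar\gamma$ on $\mathcal N$. Then $R_x(s_0,a)=0$ except with probability $\delta_0$.

\medskip\noindent\textbf{Normalization.} Now let $x$ be arbitrary. At the state $F$ and at its auxiliary states, $Q_x$ and $V_x$ are within $4q\eta$ of $F(x)$. So at these states $(1+\kappa)Q_x-\kappa V_x$ is within $12q\eta$ of $F$, and $\bar\gamma\bar PV_x$ is within $4q\eta$ of
\[
rF+g-\E g=F+\eta(J-\E J).
\]
Therefore $|R_x|\le16q\eta+27q^5\eta\le q^{-9}$. At $s_0$ we have $|R_x|\le4q\eta$.

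Every $Q=Q_x(s,a)$, viewed as a function of $x$, lies in $\mathcal U$ and has $\|Q\|\le2$ and $|\E Q|\le1$. Define
\[
\psi(s,a)=\tfrac13(\E Q,\ c_Q),\qquad\theta_x=3q^9w^*(1,\ \phi(x)-\E\phi),
\]
and pad both with zeros to dimension $d$. Finally, multiply all $Q_x$ and $R_x$ by $q^9$. The rewards now lie in $[-1,1]$, and Assumption~\ref{as:lin} holds with $|\theta_x|\le9q^9w^*\le H$.

At $s_0$, each action has advantage $-q(1+\kappa)\le-500$ with probability $1/2$. By Lemma~\ref{lem:hide}, the cost exceeds $1/(10\delta_0)\ge q^{j-19}$. Substituting the two values of $j$ proves both bounds for large $N$.
\end{proof}

\begin{corollary}\label{cor}
Fix $A\ge2$ and $p\in[0,1)$, and consider MDPs under Assumptions~\ref{as:loop} and~\ref{as:lin}. Call the problem \emph{tractable} if it has $\epsilon$-sound planners with cost polynomial in $d$, $H$, $Z$ and $1/\epsilon$.
\begin{itemize}
\item[(a)] For a fixed ratio $w/w^*$, the problem is tractable if and only if $w\le w^*/2$.
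\item[(b)] For $w=1$, that is, for a linear $Q^*$, it is tractable if $p>1/2$ and not tractable if $p<1/2$.
\end{itemize}
\end{corollary}
\begin{proof}
Actions can be duplicated, so Theorem~\ref{thm:lower} applies to every $A\ge2$. Also $\bar H\ge(1-p)H$. Part (a) follows from Theorem~\ref{thm:upper}, and from Theorem~\ref{thm:lower} with $\Delta=1-|\kappa|$ and $d=\lceil H\rceil\to\infty$.

For (b), if $p>1/2$ then $\Gamma=\gamma(2p-1)\ge p-1/2$. If $p<1/2$ then $0\le\kappa\le p/(1-p)\le2p$, so we may take $\Delta=1-2p$.
\end{proof}

\begin{remark}
Assumption~\ref{as:lin} is a different hypothesis for each $w$. The corollary says which target is worth representing. For example, when $p>1/2$, features that represent $Q^*$ guarantee polynomial cost, and features that represent $Q^*_{w^*}$ do not. Adding artificial self-loops does not evade the lower bound, because it changes the function that must be linear.
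\end{remark}

\subsection{Two players}
The inversion of \eqref{eq:split} works equally well in a game. However, a linear value function is no longer enough.

\begin{theorem}\label{thm:game}
There are absolute constants $c,N_0>0$ with the following property. For every $0<w\le w^*$ and $N\ge N_0$, there is a family of games with countably many states, two actions per player, deterministic $\bar P$ and deterministic rewards, satisfying Assumptions~\ref{as:loop} and~\ref{as:lin} with $Z=H$, on which every $1$-sound planner has cost at least $e^{cN}$.
\end{theorem}

\begin{proof}
Let $n$ be the largest multiple of $1024$ with $2n\le N$. We use the following hidden vector.

\begin{lemma}\label{lem:code}
There are a subspace $W\subset\mathbb R^n$ and a random $x\in\{\pm1\}^n$, with mean $\bar x$ and with $x-\bar x\in W$ always, such that:
\begin{itemize}
\item[(a)] every unit $v\in W$ has a coordinate with $1\le\sqrt n\,|v_i|\le4096$;
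\item[(b)] $\Pr[\,|\ip v{x-\bar x}|>t\,]\le2e^{-t^2/32}$ for every unit $v$ and $t>0$;
\item[(c)] some coordinate $x_{i_0}$ takes each sign with probability at least $0.3$.
\end{itemize}
\end{lemma}

Let $\Pi_i$ be the orthogonal projection of the $i$-th basis vector onto $W$. The states other than $s_0$ are vectors $v\in W$ with $0<|v|\le1$; we keep only the countably many that are reachable from $s_0$. Given $v$, let $\hat v=v/|v|$, choose $i$ for $\hat v$ by (a), and put
\[
\varsigma=\operatorname{sign}(v_i),\qquad b=\varsigma x_i,\qquad u=2|\hat v_i|\ip{\hat v}{x-\bar x},\qquad
\ell^v=\begin{pmatrix}b-u&1-b\\-1-b&-1-b\end{pmatrix}.
\]
This matrix has a pure saddle point, and $\val\ell^v=\max\{-1,\min\{2b-u,1\}\}-b$. Hence $|\val\ell^v|\le2$ always, and $\val\ell^v=0$ when $|u|\le1$. By (a) and (b), $\Pr[|u|>1]\le2e^{-n/2^{31}}$.

Each entry has the form $\ell^v_{ao}=c_{ao}+\ip{g_{ao}}{x-\bar x}$ with $|c_{ao}|\le2$. The slope $g_{ao}$ is either $-\varsigma\Pi_i$ or $\varsigma\Pi_i-2|\hat v_i|\hat v$, and the latter is a reflection of $\varsigma\Pi_i$. In both cases
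\[
g_{ao}\in W,\qquad|g_{ao}|\le1,\qquad\ip{g_{ao}}{\hat v}=-|\hat v_i|\le-n^{-1/2}.
\]
Define the Q-function and the successor $v'$ under $\bar P$ by
\[
Q_x(v,a,o)=\ip v{x-\bar x}+\frac{\omega|v|}{\sqrt n}\,\ell^v_{ao},\qquad
v'=\frac1{\bar\gamma}\Big(v+\frac{|v|}{\sqrt n}\,g_{ao}\Big).
\]
Since $\bar H\ge2n$, we have $0<|v'|^2\le|v|^2(1-1/n)/\bar\gamma^2\le|v|^2$, so $v'$ is a valid state. The reward \eqref{eq:reward} equals
\[
R_x(v,a,o)=\frac{|v|}{\sqrt n}\big(c_{ao}-(1-\omega)\val\ell^v\big)-\frac{\bar\gamma\omega|v'|}{\sqrt n}\val\ell^{v'}.
\]
Its size is at most $4/\sqrt n$, and it equals a fixed number except with probability $\delta_0=4e^{-n/2^{31}}$.

At $s_0$, label the maximizer's actions $a=\pm1$. With $\chi=x_{i_0}-\bar x_{i_0}$, put
\[
Q_x(s_0,a,o)=\tfrac12\big((1-\omega)|\chi|+\omega a\chi\big),
\]
and let the successor be $a\Pi_{i_0}/(2\bar\gamma)$. This Q-function is affine in $x$, because $\chi$ takes two values. The reward has size at most $2/\sqrt n$ and vanishes except with probability $\delta_0$. The action whose sign is opposite to that of $\chi$ has advantage $-|\chi|\le-0.6$.

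Every Q-value has the form $c'+\ip{g'}{x-\bar x}$ with $|c'|\le2$ and $|g'|\le2$. Take $\psi=(c',g')/3$, padded with zeros, and multiply all Q-values and rewards by $\sqrt n/4$. The rewards now lie in $[-1,1]$. Assumption~\ref{as:lin} holds with $\theta_x=\frac34\sqrt n\,w^*(1,x-\bar x)$, whose norm is at most $2nw^*\le H$. For large $n$, (c) gives condition (ii) of Lemma~\ref{lem:hide}. The cost therefore exceeds $e^{n/2^{31}}/40$.
\end{proof}

\section{Conclusions}
For tables, the relaxation parameter governs a rate of convergence. With linear features, it decides whether an exact representation of the target guarantees sample-efficient learning at all. For one player with a simulator and a fixed number of actions, the boundary is exactly $w^*/2$. For two players, every admissible parameter leads to exponential cost, so a finite-time theory of SOR minimax Q-learning needs assumptions beyond representability.

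We have located the boundary of the polynomial regime, but not the exact complexity beyond it. For one player and $w^*/2<w<w^*$, our lower bound is quasi-polynomial, and we have no matching upper bound. The single case $p=1/2$ of Corollary~\ref{cor}(b) is also left open. Finally, Algorithm~\ref{alg} solves a nonconvex problem in each round, and we make no claim about its running time.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:est}}
We first sample approximately from $\bar P(\cdot\mid s,a_0)$. Draw $M$ successors from the simulator, and let $Y$ of them differ from $s$. With probability $\min\{1,Y/((1-p)M)\}$, return the first one that differs. Otherwise return $s$.

Conditionally on leaving $s$, the output has the correct law. The correct probability of leaving is $\E Y/((1-p)M)\le1$. So the total variation error is at most
\[
\frac{\E|Y-\E Y|}{(1-p)M}\le\frac1{(1-p)\sqrt M}.
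\]
Now simulate $L'$ such steps and evaluate the first $L'$ terms of \eqref{eq:phi} along the path, using the observed rewards. The result has norm at most $(1+H)/\Gamma\le K/2$. Since $\rho\le1-\Gamma$, its bias is at most
\[
Ke^{-\Gamma L'}+\frac{KL'}{(1-p)\sqrt M}.
\]
As $1/\Gamma\le K$, polynomially large $L'$ and $M$ make this at most $\zeta/4$.

For $D(s,a)$, draw one reward and one successor $s'$, and apply this procedure at $s$ and at $s'$. The resulting sample has norm at most $K$ and bias at most $\zeta/2$. In either case, average $\lceil4K^2/\zeta^3\rceil$ independent samples. By Chebyshev's inequality, the average is within $\zeta/2$ of its mean with probability at least $1-\zeta$. \qed

\subsection{Proof of Lemma~\ref{lem:rounds}}
Suppose that such a sequence exists. Let $d'=(d+1)^A$ and $\Sigma_k=\frac{b^2}2I+\sum_{i<k}t_it_i^\top$. For $k\le n_1$,
\[
y_k^\top\Sigma_ky_k\le b^2/2+n_1\zeta^2\le b^2.
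\]
By the Cauchy--Schwarz inequality, $t_k^\top\Sigma_k^{-1}t_k>1$. Hence $\det\Sigma_{k+1}>2\det\Sigma_k$, and so $2^{n_1}\le(1+2n_1/b^2)^{d'}$.

Put $u=4d'/b\ge4$. Then $u^2\le n_1\le2u^2$ and $1+2n_1/b^2\le u^4$. It follows that $n_1\le4d'\log_2u\le u\log_2u<u^2$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:hide}}
Put $V=w^*V_x$. By \eqref{eq:scale} and \eqref{eq:reward},
\[
R_x+\gamma PV-V=R_x+\bar\gamma\bar PV_x-V_x=(1+\kappa)(Q_x-V_x).
\]
The right side has value zero at every state. So $V=V^*$, and the right side is the advantage. Since $w(1+\kappa)=w^*$, equation \eqref{eq:sor} gives $Q_w^*=w^*Q_x$.

Suppose that a planner has cost $T\le1/(10\delta_0)$. Run its first call with the rewards $R_0$. If it attempts more than $T$ queries, stop it and choose an arbitrary action. The queries and the action of this run are independent of $x$.

Couple this run with the true one, using the same internal randomness and the same sampled transitions. By (i), the two runs differ with probability at most $T\delta_0\le0.1$. By (ii), the true first action then has advantage at most $-10$ with probability at least $0.2$.

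Against an optimal opponent, the expected return is at most $V^*(s_0)$ plus the expected advantage of the first action, and no action at $s_0$ has positive advantage. So the loss, averaged over $x$, is at least $2$. The planner is not $1$-sound. \qed

\subsection{Proof of Lemma~\ref{lem:code}}
Let $k=1024$. Take four independent uniformly random partitions of $\{1,\dots,n\}$ into blocks of size $k$. Consider a set $S$ of size $s$ with $1\le s\le n/(4k)^2$. If no block of a given partition meets $S$ exactly once, then $s\ge2$ and $S$ lies inside $r=\lfloor s/2\rfloor$ of its blocks. This has probability at most
\[
\binom{n/k}r\Big(\frac{rk}n\Big)^s\le\Big(\frac{eks}{2n}\Big)^{s/2}.
\]
The probability that this happens in all four partitions, for some such $S$, is at most
\[
\sum_s\Big(\frac{en}s\Big)^s\Big(\frac{eks}{2n}\Big)^{2s}\le\sum_{s\ge1}\Big(\frac{e^3}{64}\Big)^s<1.
\]
So we can fix partitions in which every such $S$ is met exactly once by some block. Let $W$ be the space of vectors that sum to zero on every block.

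For (a), let $S=\{i:|v_i|>4k/\sqrt n\}$, so that $|S|\le n/(4k)^2$. If $S$ is empty, take a largest coordinate of $v$. Otherwise take a block that meets $S$ exactly once. The block sums to zero, so it contains an index $i\notin S$ with $|v_i|\ge4/\sqrt n$.

The block sums of a sign vector take at most $(k+1)^{4n/k}\le2^{0.04n}$ joint values. Hence there is a set $X\subset\{\pm1\}^n$ with $|X|\ge2^{0.96n}$ on which they are all constant. Let $y\in\mathbb R^n$ maximize
\[
\mathcal Z(y)=\sum_{x\in X}e^{-|x-y|^2/32},
\]
and give $x\in X$ the probability $e^{-|x-y|^2/32}/\mathcal Z(y)$. For every $h\in\mathbb R^n$,
\[
\E\,e^{\ip h{x-y}}=e^{8|h|^2}\,\frac{\mathcal Z(y+16h)}{\mathcal Z(y)}\le e^{8|h|^2}.
\]
Letting $h\to0$ shows that $\bar x=y$, and Chernoff's bound then gives (b). The mean has the same block sums as the elements of $X$, so $x-\bar x\in W$.

Every point has probability at most $1/\mathcal Z(0)=e^{n/32}/|X|\le2^{-0.9n}$. By subadditivity of entropy, some coordinate has entropy at least $0.9$ bits. The binary entropy of $0.3$ is less than $0.9$, which proves (c). \qed

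\subsection{Comparison with earlier results}
\begin{table}[h]
\centering
\small
\begin{tabular}{lclll}
\toprule
Work & Players & Linear function & Actions & Samples\\
\midrule
\cite{was} & 1 & $Q^*$ & $2^{\Omega(\min\{d,H\})}$ & $2^{\Omega(\min\{d,H\})}$\\
\cite{wsg} & 1 & $Q^*$ or $V^*$ & $\min\{d^{1/4},H^{1/2}\}$ & $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$\\
\cite{tensorplan} & 1 & $V^*$ & fixed & polynomial\\
\cite{wsg} & 1 & $Q^*$, deterministic transitions & fixed & polynomial\\
\midrule
Theorem~\ref{thm:upper} & 1 & $Q_w^*$, $w\le w^*/2$ & fixed & polynomial\\
Theorem~\ref{thm:lower} & 1 & $Q_w^*$, $w^*/2<w<w^*$ & 2 & $N^{\Omega(\log N)}$\\
Theorem~\ref{thm:lower} & 1 & $Q_w^*$, $w\ge w^*$ & 2 & $\exp(N^{\Omega(1)})$\\
Theorem~\ref{thm:game} & 2 & $Q_w^*$, $w\le w^*$ & $2\times2$ & $e^{\Omega(N)}$\\
\bottomrule
\end{tabular}
\caption{Sample complexity of planning with a simulator. The results of \cite{wsg} are for a fixed horizon $H$. In the last four rows, $p$ and $w/w^*$ are fixed.}
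\label{tab}
\end{table}

\end{document}
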